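# A Strong Variational Principle without Dilations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Loewen-Wang variational principle produces a strong minimizer by adding a series of translates of a kernel, the $n$-th of which is dilated by the factor $n+1$. We prove that the dilations can be dropped, for every kernel and with suitably chosen summable weights, if and only if the Banach space contains no copy of $c_0$. In spaces of finite cotype the weights can also be prescribed. If integrals of translates are allowed, every kernel yields growth of order $q$ at the minimizer exactly when the space has cotype $q$. The dilation axiom of the Deville-Godefroy-Zizler principle is likewise redundant exactly in the spaces without $c_0$.

## 1 Introduction

Loewen and Wang [11] extended the smooth variational principle of Borwein and Preiss [2] in two ways. They obtained a strong minimum, and they replaced the power of the norm by an almost arbitrary function. For a Banach space $X$, the core of their main result [11, Theorem 2.2] is the following.

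**Theorem 1.1** *Let $\rho\colon X\to[0,+\infty)$ be continuous, with $\rho(0)=0$ and $\{\rho<1\}$ bounded. Let $(\mu_n)$ be a decreasing summable sequence in $(0,1)$. If $f\colon X\to(-\infty,+\infty]$ is lower semicontinuous and $f(x_0)<\varepsilon+\inf_X f$, then there is a convergent sequence $(v_n)$ whose limit is a strong minimizer of*

$$x\mapsto f(x)+\varepsilon\sum_{n=0}^\infty\mu_n\,\rho\big((n+1)(x-v_n)\big), \tag{1.1}$$

*and the minimum value is at most $f(x_0)$.*

Since $\rho$ may vanish on a whole ball, the proof relies on the factors $n+1$ to shrink the sublevel sets to a point. These factors have a cost: they multiply the $k$-th derivative of the $n$-th term by $(n+1)^k$, and they can lead out of any class of functions that is not dilation invariant.

Other versions of the principle either dilate or assume that the shrinking has already been achieved. The undilated series of Li and Shi [10] and of Kruger, Plubtieng and Seangwattana [7] require a gauge-type function, for which $\rho(x_n)\to0$ forces $x_n\to0$. Fabian and Revalski [5] use the square of a Kadec-Klee norm on a reflexive space. Deville, Godefroy and Zizler [3, Lemma I.2.5] make dilation invariance an axiom. The abstract principles in [4], [15], [6] postulate perturbations whose sublevel sets are arbitrarily small, in diameter or in measure of noncompactness.

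In this paper we determine when dilation is needed. We replace $n+1$ in (1.1) by arbitrary factors $t_n\ge1$. The resulting principle holds for all $\rho$ and $f$, with suitable summable weights, if and only if

$$\sup_n t_n=+\infty\quad\text{or}\quad X\text{ contains no isomorphic copy of }c_0$$

(Theorems 2.2 and 5.1). The first alternative contains Theorem 1.1. Under the second, translates alone suffice. If $X$ has finite cotype, as $L^1$ does, one can delete the factor $n+1$ and keep the given weights. Without dilations the centres $v_n$ are bounded, but they need not converge.

Section 3 removes the dilation axiom from the Deville-Godefroy-Zizler principle in spaces without $c_0$. Section 4 shows that in a space of cotype $q$, an integral average of translates of $\rho$ produces a minimum with growth of order $q$. The growth constant depends on $\rho$ only through the radius of $\{\rho<1\}$. Section 5 proves the converses.

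Two earlier results on spaces without $c_0$ are close to ours. One is the compact variational principle of Deville and Fabian (see [3, Section V.2]), which localizes a *maximum* of finitely many normalized translates of an even function. The other is the theorem of Pérez and Raja [13, Proposition 3.4], which characterizes these spaces by the existence, in each nonempty bounded set $A$, of points $a_1,\dots,a_N$ such that $\bigcap_i(A-a_i)$ has small diameter. We need to localize a *sum*. Taking $A=\{\rho<\gamma\}$ gives only $\sum_i\rho(x+a_i)\ge\gamma$ away from $0$, while the value at $0$ may be close to $N\gamma$. We use a stopped random walk instead. For spaces with the Radon-Nikodym property, the localization by translates could also be drawn from Stegall's principle [14], but this excludes $L^1$.

**Notation** Throughout, $X$ is a real Banach space and $\mathbb B$ is its closed unit ball. We write lsc for lower semicontinuous, and call a function *proper* if it is finite somewhere. A point $v$ is a *strong minimizer* of $F$ if $F(v)=\inf_XF$ is finite and every minimizing sequence converges to $v$ in norm. We put $\Sigma_\alpha(F)=\{F\le\alpha+\inf_XF\}$.

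**Cotype** The symbols $\beta_j$ denote independent symmetric random signs. The space $X$ has *cotype* $q\in[2,+\infty)$, with constant $C$, if

$$\sum_j\|h_j\|^q\le C^q\,\mathbb E\Big\|\sum_j\beta_jh_j\Big\|^q \tag{1.2}$$

for all finite families $(h_j)$ in $X$. It has *finite cotype* if this holds for some $q$ and $C$.

## 2 A Strong Variational Principle with Arbitrary Dilation Factors

**Definition 2.1** A *kernel* of radius $\eta>0$ is an lsc function $\rho\colon X\to[0,+\infty]$ such that $\rho(0)=0$ and $\{\rho<1\}\subset\eta\mathbb B$. For $r>0$, a function $W\colon X\to(-\infty,+\infty]$ is an *$r$-well* if

$$W(0)<\inf_{\|x\|\ge r}W(x).$$

Fix real numbers $t_n\ge1$, $n\ge0$, with $t_0=1$. Our perturbations have the form

$$\rho_\infty(x):=\sum_{n=0}^\infty\lambda_n\,\rho\big(t_n(x-v_n)\big). \tag{2.1}$$

The case of chief interest is $t_n=1$ for all $n$.

**Theorem 2.2** *Assume at least one of the following:*

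(a) *$\sup_nt_n=+\infty$;*

(b) *$X$ has finite cotype;*

(c) *$X$ contains no isomorphic copy of $c_0$.*

*Let $\rho$ be a kernel of radius $\eta$, let $(\mu_n)_{n\ge0}$ be any positive numbers, and let $\varepsilon,\delta>0$. Suppose that $f\colon X\to(-\infty,+\infty]$ is lsc and*

$$f(x_0)<\varepsilon+\inf_Xf.$$

*Then there are weights $\lambda_n\in(0,\mu_n]$ and points $v_n,v\in X$, with $\lambda_0=\mu_0$ and $v_0=x_0$, such that the function (2.1) satisfies*

(i) *$\mu_0\,\rho(v-x_0)<1$ and $\limsup_n\big(\|v-v_n\|-\eta/t_n\big)\le0$;*

(ii) *either $f(v)+\varepsilon\rho_\infty(v)\le f(x_0)$, or $v=x_0$ and $\varepsilon\rho_\infty(v)\le\delta$;*

(iii) *$v$ is a strong minimizer of $f+\varepsilon\rho_\infty$.*

*Under (a) or (b) one can take $\lambda_n=\mu_n$ for every $n$. Under (a) one can also require the first alternative in (ii).*

The proof uses three lemmas. The first is the iteration of [2] and [11], adapted to terms that need not vanish anywhere.

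**Lemma 2.3** *Let $F_0\colon X\to(-\infty,+\infty]$ be lsc and bounded below, with $F_0(z)<+\infty$. Let $G_k\colon X\to[0,+\infty]$ be lsc, let $0<r_k\to0$, and suppose that*

$$\tau_k:=\sum_{j\ge k}G_j(0)<\inf_{\|x\|\ge r_k}G_k(x)\qquad\forall k\ge0. \tag{2.2}$$

*Then there are points $u_k$ and $v$, with $\|v-u_k\|<r_k$, such that $v$ is a strong minimizer of $F:=F_0+\sum_{k\ge0}G_k(\cdot-u_k)$ and $F(v)\le F_0(z)+\tau_0$.*

**Proof** Choose $s_k>0$ so that $\tau_k+2s_k$ is still smaller than the right side of (2.2). Put $u_{-1}=z$. Inductively choose $u_k$ and define $F_{k+1}$ by

$$F_k(u_k)\le\min\Big\{F_k(u_{k-1}),\ s_k+\inf_XF_k\Big\},\qquad F_{k+1}:=F_k+G_k(\cdot-u_k).$$

The numbers $b_k:=F_k(u_k)+\tau_k$ are nonincreasing, because $b_{k+1}\le F_{k+1}(u_k)+\tau_{k+1}=b_k$. Moreover,

$$F_{k+1}(x)\le b_k+s_k\ \Longrightarrow\ G_k(x-u_k)\le\tau_k+2s_k\ \Longrightarrow\ \|x-u_k\|<r_k. \tag{2.3}$$

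The closed sets $D_k:=\{F_{k+1}\le b_k\}$ are nested, $u_k\in D_k$, and $\operatorname{diam}D_k\le2r_k$. Let $v$ be their common point. Then $\|v-u_k\|<r_k$ and $F(v)=\lim_jF_j(v)\le b_k$ for all $k$. In particular $F(v)\le F_0(z)+\tau_0$.

If $F(x)\le F(v)+s_k$, then (2.3) applies to $x$, so $\|x-v\|<2r_k$. Since this holds for every $k$, the point $v$ is a strong minimizer. ∎

The next two lemmas construct arbitrarily narrow wells.

**Lemma 2.4** *Let $X$ have finite cotype, let $\rho$ be a kernel of radius $\eta$, and let $\mu_n>0$. For all $r,\gamma>0$ and every finite set $J$ of indices, there are a finite index set $I$ disjoint from $J$ and points $a_n\in\{\rho<1\}$ such that*

$$W(x)=\sum_{n\in I}\mu_n\,\rho(t_nx+a_n)$$

*is an $r$-well with $W(0)<\gamma$.*

**Proof** With $q$ and $C$ as in (1.2), fix $m$ such that $mr^q>(2C\eta)^q$. Choose distinct indices $n(\sigma)\notin J$ for $\sigma\in\{0,1\}^m$. We may assume that $\gamma\le\mu_{n(\sigma)}$ for all $\sigma$. Given $h_1,\dots,h_k$, where $0\le k\le m$, set

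$$W_k(x):=\sum_\sigma\mu_{n(\sigma)}\,\rho\Big(t_{n(\sigma)}\Big(x+\sum_{j\le k}\sigma_jh_j\Big)\Big).$$

We choose the vectors $h_j$ successively so that

$$W_k(0)\le(2^k-1)2^{-m}\gamma. \tag{2.4}$$

This holds for $k=0$. It implies $W_k(0)<\gamma$, and hence that all the points $t_{n(\sigma)}\sum_{j\le k}\sigma_jh_j$ lie in $\{\rho<1\}$. So we are done if $W_k$ is an $r$-well.

If it is not, and $k<m$, choose $h_{k+1}$ with $\|h_{k+1}\|\ge r$ and $W_k(h_{k+1})\le W_k(0)+2^{-m}\gamma$. Since $\rho\ge0$,

$$W_{k+1}(0)\le W_k(0)+W_k(h_{k+1}),$$

which gives (2.4) for $k+1$.

Suppose the construction reaches $k=m$. Then $\|\sum_j\sigma_jh_j\|\le\eta$ for all $\sigma$, so $\|\sum_j\pm h_j\|\le2\eta$ for all choices of signs. Now (1.2) gives $mr^q\le(2C\eta)^q$, a contradiction. ∎

Without finite cotype this argument gives no bound on the number of steps, and we cannot let the error double each time. We therefore average, and we discard the translates that leave $\{\rho<1\}$. For use in Section 3, we allow $\rho(0)$ to be positive.

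**Lemma 2.5** *Suppose that $X$ contains no copy of $c_0$ and that $(t_n)$ is bounded. Let $\rho\colon X\to[0,+\infty]$ satisfy $\rho(0)\le1/4$ and $\{\rho<1\}\subset\eta\mathbb B$. For every $r>0$ and every finite set $J$ of indices, there are a finite index set $I$ disjoint from $J$ and points $a_n\in\{\rho<1\}$ such that $x\mapsto\sum_{n\in I}\rho(t_nx+a_n)$ is an $r$-well.*

**Proof** Suppose that no such sum is an $r$-well. Let $t\ge1$ be the limit of a subsequence of $(t_n)$.

We attach points $y_\sigma$ to certain finite words $\sigma$ in the letters $0,1$, starting with $y_\varnothing=0$. The empty word is *alive*. If $\sigma$ is alive, then $y_{\sigma0}$ and $y_{\sigma1}$ will be defined, and $\sigma i$ is declared alive if $\rho(y_{\sigma i})<1$. No other words are alive. Let $A_k$ be the set of living words of length $k$, and put

$$p_k:=1-2^{-k}|A_k|,\qquad\alpha_k:=p_k+2^{-k}\sum_{\sigma\in A_k}\rho(y_\sigma).$$

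We shall maintain the inequality

$$\alpha_k\le\tfrac34-2^{-k-1}, \tag{2.5}$$

which holds for $k=0$.

Assume (2.5) for some $k$. Then $A_k\ne\varnothing$. Choose distinct indices $n(\sigma)\notin J$, $\sigma\in A_k$, such that $s_\sigma:=t_{n(\sigma)}$ satisfies $|s_\sigma-t|\le2^{-k}$. The function

$$W(x):=2^{-k}\sum_{\sigma\in A_k}\rho(s_\sigma x+y_\sigma)$$

is not an $r$-well. So there is $h_k$ with $\|h_k\|\ge r$ and $W(h_k)\le W(0)+2^{-k-1}$. Define

$$y_{\sigma0}:=y_\sigma,\qquad y_{\sigma1}:=y_\sigma+s_\sigma h_k\qquad(\sigma\in A_k).$$

Each new word that is not alive has $\rho(y_{\sigma i})\ge1$. Hence

$$\alpha_{k+1}\le p_k+\tfrac12\big(W(0)+W(h_k)\big)\le\alpha_k+2^{-k-2},$$

and (2.5) holds for $k+1$.

**Claim 1** $\|h_k\|\le2\eta$ for all $k$.

With $W$ as above, $p_k+W(h_k)\le\alpha_k+2^{-k-1}<1$, so $W(h_k)<2^{-k}|A_k|$. Thus $\rho(y_{\sigma1})<1$ for some $\sigma\in A_k$. Both $y_\sigma$ and $y_{\sigma1}$ then lie in $\eta\mathbb B$, and $s_\sigma\ge1$.

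Let $\mathbb P$ be the coin-tossing measure on the compact space of sequences $\omega=(\omega_0,\omega_1,\dots)$ of zeros and ones. Let $\Omega$ be the set of sequences all of whose initial segments are alive. It is closed, and $\mathbb P(\Omega)=\lim_k(1-p_k)\ge1/4$.

**Claim 2** $\|\sum_{j<k}\omega_jh_j\|\le5\eta$ for all $\omega\in\Omega$ and all $k$.

Write $\omega|k$ for the initial segment of length $k$. The point $y_{\omega|k}=\sum_{j<k}\omega_js_{\omega|j}h_j$ lies in $\eta\mathbb B$. By Claim 1, its distance from $t\sum_{j<k}\omega_jh_j$ is at most $\sum_j2^{-j}2\eta=4\eta$. The claim follows because $t\ge1$.

**Claim 3** There are $\omega\in\Omega$ and an infinite set $M$ of coordinates such that changing finitely many coordinates of $\omega$ in $M$ always gives a point of $\Omega$.

This step is a variant of an argument of Kwapień [8]. Let $\pi_j$ change the $j$-th coordinate. Approximation by cylinder sets shows that $\mathbb P(E\triangle\pi_jE)\to0$ for every Borel set $E$. Starting with $\Omega_0=\Omega$, we can therefore choose $j_1<j_2<\cdots$ so that each $\Omega_i:=\Omega_{i-1}\cap\pi_{j_i}\Omega_{i-1}$ has positive measure. These nested compact sets have a common point $\omega$, and $M=\{j_1,j_2,\dots\}$ has the required property.

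Claims 2 and 3 give

$$\Big\|\sum_{j\in E}(1-2\omega_j)h_j\Big\|\le10\eta\qquad\text{for every finite }E\subset M.$$

By the Bessaga-Pełczyński theorem [1], in a space without $c_0$ every series whose finite subsums are bounded converges. This contradicts $\|h_j\|\ge r$. ∎

**Proof of Theorem 2.2** We work under the first of (a), (b), (c) that holds. For all $r,\gamma>0$ and every finite $J$, there is an $r$-well

$$W(x)=\sum_{n\in I}\lambda_n\,\rho(t_nx+a_n),\qquad 0<\lambda_n\le\mu_n,\quad\|a_n\|\le\eta, \tag{2.6}$$

with $I$ finite and disjoint from $J$, and with $W(0)<\gamma$. Under (a), take the single term $\mu_n\rho(t_nx)$, where $n\notin J$ and $t_nr>\eta$. In this case $W(0)=0$. Under (b), use Lemma 2.4. Under (c), multiply the well of Lemma 2.5 by a small positive number. In the first two cases $\lambda_n=\mu_n$.

Adding a term $\mu_n\rho(t_nx)$ to an $r$-well gives an $r$-well with the same value at $0$. So we may also require $I$ to contain the least index outside $J$.

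Let $\delta'>0$, to be specified below, and put $r_k=1/(k+1)$. Choose successively $r_k$-wells $W_k$ of the form (2.6), whose index sets $I_0,I_1,\dots$ partition $\{1,2,\dots\}$, such that

$$W_k(0)<2^{-k-1}\min\Big\{\frac{\delta'}{\varepsilon},\ \min_{i<k}\Big(\inf_{\|x\|\ge r_i}W_i(x)-W_i(0)\Big)\Big\}.$$

The functions $G_k=\varepsilon W_k$ then satisfy (2.2) with $\tau_0\le\delta'$. Under (a) we have $\tau_0=0$. Put

$$F_0:=f+\varepsilon\mu_0\,\rho(\cdot-x_0),$$

so that $F_0(x_0)=f(x_0)$. We distinguish three cases.

If (a) holds, take any $\delta'$ and apply Lemma 2.3 with $z=x_0$. This gives $F(v)\le f(x_0)$.

If (a) fails and $F_0(z)<f(x_0)$ for some $z$, take $\delta'=f(x_0)-F_0(z)$. Lemma 2.3 again gives $F(v)\le f(x_0)$.

In the remaining case $x_0$ minimizes $F_0$. Take $\delta'=\delta$ and apply Lemma 2.3 to the zero function in place of $F_0$. Translate $v$ and all the $u_k$ by the same vector, so that $v=x_0$. Then $\sum_kG_k(\cdot-u_k)$ has a strong minimum at $x_0$, of value at most $\delta$. Adding $F_0$ leaves $x_0$ a strong minimizer.

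In each case set $\lambda_0=\mu_0$, $v_0=x_0$, and $v_n:=u_k-a_n/t_n$ for $n\in I_k$. Then

$$f+\varepsilon\rho_\infty=F_0+\sum_kG_k(\cdot-u_k),$$

which proves (ii) and (iii). For $n\in I_k$ we have $\|v-v_n\|\le r_k+\eta/t_n$. As each $I_k$ is finite, the second part of (i) follows. Finally, either alternative in (ii) gives $\varepsilon\mu_0\rho(v-x_0)\le f(x_0)-f(v)<\varepsilon$. ∎

We do not know whether the weights can always be prescribed under (c) alone.

**Recovering the Loewen-Wang Principle** Take $t_n=n+1$. Then (a) holds and (i) gives $v_n\to v$, so we obtain Theorem 1.1.

In [11] the estimate on the location of $v$ is printed without the factor $\mu_0$, but it cannot hold in that form for all weights. For example, let $X=\mathbb R$, $\rho(x)=\min\{|x|,1\}$, $x_0=0$, $\varepsilon=1$ and $\sum\mu_n<1/2$. Let $f=1/2$ on $(-\infty,2)$ and $f=0$ on $[2,+\infty)$. Every minimizer of (1.1) lies in $[2,+\infty)$, where $\rho=1$. Theorem 2.2 permits $\mu_0=1$, which gives $\rho(v-x_0)<1$.

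**Convex Combinations of Translates** With $t_n=1$ we obtain a perturbation of the original Borwein-Preiss shape, with any kernel in place of a power of the norm.

**Corollary 2.6** *Suppose that $X$ contains no copy of $c_0$. Let $\rho$ be a kernel, let $f\colon X\to(-\infty,+\infty]$ be lsc, and let $f(x_0)<\varepsilon+\inf_Xf$. Then there are positive numbers $\lambda_n$ with sum $1$, a bounded sequence $(v_n)$, and a point $v$, such that $\rho(v-x_0)<1$, $f(v)\le f(x_0)$, and $v$ is a strong minimizer of*

$$f+\varepsilon\sum_n\lambda_n\,\rho(\cdot-v_n).$$

**Proof** Choose $\varepsilon'\in(0,\varepsilon)$ with $f(x_0)<\varepsilon'+\inf_Xf$. Apply Theorem 2.2 with $\varepsilon'$, with $t_n=1$, and with weights such that $\mu_0=1$ and $\sum_n\mu_n<\varepsilon/\varepsilon'$. The coefficients of the resulting perturbation have sum less than $\varepsilon$. Give the remaining mass to the extra term $\rho(\cdot-v)$, which is nonnegative and vanishes at $v$. ∎

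This series inherits from $\rho$ any modulus of continuity. If $\rho$ is $C^\infty$ with bounded derivatives, the series obeys the same bounds at all orders simultaneously. If $\rho$ extends to a bounded holomorphic function on a tube $\{x+iy:\|y\|<s\}$, so does the series. In (1.1), by contrast, the $n$-th term is only guaranteed an extension to the tube of width $s/(n+1)$.

## 3 The DGZ Principle without the Dilation Axiom

Let $Y$ be a Banach space of bounded continuous real functions on $X$. A *bump* is a nonzero function with bounded support. We keep three of the four axioms of Deville, Godefroy and Zizler, numbered as in [11, Section 3]:

(Y.1) $\|g\|_\infty\le\|g\|_Y$ for all $g\in Y$.

(Y.2) Translations map $Y$ isometrically into itself.

(Y.4) $Y$ contains a bump.

The omitted axiom (Y.3) is invariance under dilations. A set $N\subset Y$ is *porous* if there is $\kappa>0$ such that every open ball, of any radius $s$, contains an open ball of radius $\kappa s$ that misses $N$. A countable union of porous sets is *$\sigma$-porous*. The passage from wells to porosity below follows Deville and Revalski [4].

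**Theorem 3.1** *Suppose that $X$ contains no copy of $c_0$ and that $Y$ satisfies (Y.1), (Y.2) and (Y.4). Let $f\colon X\to(-\infty,+\infty]$ be proper, lsc and bounded below. Then $f+g$ has a strong minimizer for all $g$ outside a $\sigma$-porous subset of $Y$.*

**Proof** After multiplying a bump by a scalar and translating it, we have a bump $b\in Y$ with $\sup b=1$ and $b(0)\ge3/4$. Fix $r>0$ and apply Lemma 2.5 to $\rho=1-b$, with $t_n=1$. Additive constants do not affect wells, so some finite sum $-\sum_nb(\cdot+a_n)$ is an $r$-well. Hence there are $w\in Y$ and $d\in(0,1]$ such that

$$\|w\|_Y\le\tfrac12,\qquad w(x)\ge w(0)+d\quad\text{whenever }\|x\|\ge r.$$

Let $O_r$ be the set of $g\in Y$ such that $\operatorname{diam}\Sigma_\alpha(f+g)\le2r$ for some $\alpha>0$. Given $g\in Y$ and $s>0$, choose $z\in\Sigma_{sd/4}(f+g)$ and put $g_1=g+sw(\cdot-z)$. Suppose $\|g_2-g_1\|_Y<sd/4$. Then $\|g_2-g\|_Y<s$, and for $\|x-z\|\ge r$ we have

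$$(f+g_2)(x)-(f+g_2)(z)\ge-\frac{sd}4+sd-\frac{sd}2=\frac{sd}4.$$

Thus $g_2\in O_r$, and $Y\setminus O_r$ is porous.

If $g\in\bigcap_nO_{1/n}$, the nested closed sets $\Sigma_\alpha(f+g)$ have diameters tending to $0$ as $\alpha\downarrow0$. Their common point is a strong minimizer. ∎

## 4 Cotype and Growth at the Minimizer

We now make strong minimality quantitative. For this we allow integrals in place of series. Given a kernel $\rho$ and a Radon probability measure $\nu$ on $X$, write

$$\rho_\nu(x):=\int_X\rho(x-y)\,d\nu(y).$$

The proof of the next lemma adds random increments as long as the desired growth fails, and uses cotype to bound their total size. Cotype plays a related role in Deville's construction of separating polynomials; see [3, Chapter V].

**Lemma 4.1** *Let $X$ have cotype $q$ with constant $C$. There is $c_1=c_1(q,C)>0$ with the following property. For every kernel $\rho$ of radius $\eta$ there is a separably valued random vector $V$ such that $\mathbb E\rho(V)\le1/4$ and*

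$$\mathbb E\rho(x+V)\ge\mathbb E\rho(V)+c_1\min\{1,\|x\|/\eta\}^q\qquad\forall x\in X. \tag{4.1}$$

**Proof** Kahane's inequality [9, Chapter 4] gives $\mathbb E\|R\|^{2q}\le K_q(\mathbb E\|R\|^q)^2$ for every finite sum $R=\sum_j\beta_jh_j$. By the Paley-Zygmund inequality, there is therefore $\kappa=\kappa(q)\in(0,1]$ such that

$$\mathbb P\big(\|R\|^q\ge\tfrac12\mathbb E\|R\|^q\big)\ge\kappa \tag{4.2}$$

for all such sums. Put

$$L:=2(2C)^q,\qquad c_1:=\frac{\kappa}{2(L+1)},\qquad\psi(x):=\min\{1,\|x\|/\eta\}^q.$$

Let $\xi_j=(1+\beta_j)/2$. Given $h_1,\dots,h_k$, where $k\ge0$, define

$$V_k:=\sum_{j=1}^k\xi_jh_j,\qquad Q_k(x):=\mathbb E\rho(x+V_k),$$

$$\Delta_k:=\sup_{x\in X}\big[Q_k(0)+c_1\psi(x)-Q_k(x)\big].$$

We have $Q_0(0)=0$. Whenever $Q_k(0)$ is finite, $0\le\Delta_k\le Q_k(0)+c_1$. Choose a point $h_{k+1}$ at which the bracket is at least $\Delta_k/2$, taking $h_{k+1}=0$ if $\Delta_k=0$. Then

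$$Q_{k+1}(0)=\tfrac12\big(Q_k(0)+Q_k(h_{k+1})\big)\le Q_k(0)+\frac{c_1}2\psi(h_{k+1})-\frac{\Delta_k}4, \tag{4.3}$$

so the induction continues. With $\Psi_k:=\sum_{j\le k}\psi(h_j)$, summation gives

$$Q_k(0)+\frac14\sum_{j<k}\Delta_j\le\frac{c_1}2\Psi_k. \tag{4.4}$$

**Claim 1** $\Psi_k\le L$ and $Q_k(0)\le\kappa/4$ for all $k$.

This is clear for $k=0$. If $\Psi_{k-1}\le L$, then $\Psi_k\le L+1$, and (4.4) gives $Q_k(0)\le\kappa/4$. Hence $\mathbb P(\|V_k\|>\eta)\le\kappa/4$. The same bound holds for $\sum_{j\le k}(1-\xi_j)h_j$, which has the same law as $V_k$. The difference of these two vectors is $R=\sum_{j\le k}\beta_jh_j$, so $\mathbb P(\|R\|>2\eta)\le\kappa/2$.

Comparison with (4.2) shows that $\mathbb E\|R\|^q\le2(2\eta)^q$. By (1.2),

$$\Psi_k\le\eta^{-q}\sum_{j\le k}\|h_j\|^q\le L.$$

**Claim 2** $(V_k)$ converges in probability.

By Claim 1 and (4.4), $(\Psi_k)$ converges and $\Delta_k\to0$. The sequence $Q_k(0)-c_1\Psi_k/2$ is bounded below, and it is nonincreasing by (4.3). So $Q_k(0)$ has a limit $\ell\le1/4$. The definition of $\Delta_k$ says that

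$$Q_k(x)\ge Q_k(0)+c_1\psi(x)-\Delta_k\qquad\forall x\in X. \tag{4.5}$$

For $m>k$, independence now gives

$$Q_m(0)=\mathbb EQ_k(V_m-V_k)\ge Q_k(0)+c_1\mathbb E\psi(V_m-V_k)-\Delta_k.$$

Thus $\mathbb E\psi(V_m-V_k)\to0$ as $k,m\to\infty$, and $(V_k)$ is Cauchy in probability.

Let $V$ be the limit. It takes values in the closed span of the $h_j$. A subsequence of $(V_k)$ converges almost surely, so lower semicontinuity and Fatou's lemma give $\mathbb E\rho(V)\le\ell$. On the other hand, $V-V_k$ is independent of $V_k$. By (4.5),

$$\mathbb E\rho(x+V)=\mathbb EQ_k(x+V-V_k)\ge Q_k(0)+c_1\mathbb E\psi(x+V-V_k)-\Delta_k.$$

The right side tends to $\ell+c_1\psi(x)$, which proves (4.1). ∎

**Theorem 4.2** *Let $X$ have cotype $q$ with constant $C$. There is $c=c(q,C)>0$ with the following property. Let $\rho$ be a kernel of radius $\eta$, let $f\colon X\to(-\infty,+\infty]$ be lsc, and let $\varepsilon>0$ and $\theta\in(0,1)$ satisfy*

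$$f(x_0)<(1-\theta)\varepsilon+\inf_Xf.$$

*Then there are a Radon probability measure $\nu$ and a point $v$ such that $\rho(v-x_0)<1$, $f(v)\le f(x_0)$, $\rho_\nu(v)<+\infty$, and*

$$f(x)+\varepsilon\rho_\nu(x)\ge f(v)+\varepsilon\rho_\nu(v)+c\,\theta\varepsilon\min\Big\{1,\frac{\|x-v\|}{\eta}\Big\}^q\qquad\forall x\in X. \tag{4.6}$$

**Proof** Take $V$ from Lemma 4.1 and put $H(x):=\mathbb E\rho(x+V)-\mathbb E\rho(V)$. This function vanishes at $0$ and is lsc by Fatou's lemma. By (4.1), Lemma 2.3 applies to

$$F_0=f+(1-\theta)\varepsilon\rho(\cdot-x_0),\qquad G_k=2^{-k-2}\theta\varepsilon H,\qquad r_k=\frac1{k+1},\qquad z=x_0.$$

It gives points $u_k$ and a minimizer $v$ of $F=F_0+\sum_kG_k(\cdot-u_k)$, with $F(v)\le f(x_0)$. Hence $f(v)\le f(x_0)$ and $\rho(v-x_0)<1$. Define

$$\nu:=(1-\theta)\delta_{x_0}+\theta\sum_{k\ge0}2^{-k-2}\operatorname{law}(u_k-V)+\frac\theta2\operatorname{law}(v-V),$$

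where $\delta_{x_0}$ is the unit mass at $x_0$. This probability measure is carried by a separable closed subspace, so it is Radon. We have

$$f+\varepsilon\rho_\nu=F+\frac{\theta\varepsilon}2H(\cdot-v)+\theta\varepsilon\,\mathbb E\rho(V).$$

Thus $\rho_\nu(v)$ is finite, and (4.6) holds with $c=c_1/2$. ∎

## 5 Variational Characterizations of Spaces without $c_0$ and of Cotype

We finish by showing that the geometric hypotheses are necessary.

**Theorem 5.1** *Let $(t_n)$ be as in Section 2, and suppose that it is bounded. In the following assertions, $f$ ranges over all proper lsc functions on $X$ that are bounded below. The assertions are equivalent:*

(i) *$X$ contains no isomorphic copy of $c_0$.*

(ii) *For every kernel $\rho$ and every $f$, there is a series (2.1) with summable nonnegative weights such that $f+\rho_\infty$ has a strong minimizer.*

(iii) *For every convex Lipschitz kernel $\rho$ and every $f$, there is such a series for which $f+\rho_\infty$ attains a finite minimum.*

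(iv) *For every space $Y$ satisfying (Y.1), (Y.2), (Y.4) and every $f$, there is $g\in Y$ such that $f+g$ attains its minimum.*

**Proof** Theorem 2.2 gives (i ⇒ ii), the implication (ii ⇒ iii) is trivial, and Theorem 3.1 gives (i ⇒ iv). Suppose that (i) fails. We show that (iii) and (iv) both fail.

Let $(e_j)$ be a sequence in $X$ equivalent to the unit vector basis of $c_0$. Let $K$ be the bounded convex set of finite sums $\sum_j\alpha_je_j$ with $|\alpha_j|\le1$. Then $\rho:=\operatorname{dist}(\cdot,K)$ is a convex $1$-Lipschitz kernel, and

$$\lim_j\rho(x+se_j)=\rho(x)\qquad\forall x\in X,\ |s|\le1. \tag{5.1}$$

Indeed, if $y\in K$ then $y+se_j\in K$ for all large $j$, so the upper limit is at most $\rho(x)$. The lower limit is at least $\rho(x)$, because $\rho$ is weakly lsc and $e_j\to0$ weakly.

Let $T=\sup_nt_n$. For finite sets $A$ define

$$f\Big(\frac1T\sum_{j\in A}e_j\Big):=2^{-|A|},$$

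and put $f=+\infty$ elsewhere. The domain of $f$ is uniformly separated, so $f$ is lsc. For each $v$ in this domain, $f(v+e_j/T)=f(v)/2<f(v)$ for all large $j$. Consequently $f+g$ attains no minimum if $g\colon X\to\mathbb R$ satisfies

$$\lim_jg(x+e_j/T)=g(x)\qquad\forall x\in X. \tag{5.2}$$

Consider a series (2.1) with summable nonnegative weights that is finite at some point. Since $\rho$ is Lipschitz and $(t_n)$ is bounded, the series is finite everywhere. It satisfies (5.2), by (5.1) and dominated convergence. So (iii) fails.

The bounded continuous functions satisfying (5.2) form a translation invariant Banach space under the supremum norm. This space contains the bump $\max\{0,1-\rho\}$. So (iv) fails. ∎

For the converse of Theorem 4.2 we use two results of Maurey and Pisier [12]; see also [9, Chapter 9].

(MP1) If $X$ has no finite cotype, then for each $m$ there are $h_1,\dots,h_m\in X$ such that $\max_j|\alpha_j|\le\|\sum_j\alpha_jh_j\|\le2\max_j|\alpha_j|$ for all scalars $\alpha_j$.

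(MP2) Let $X$ have finite cotype, and let $\zeta_j$ be independent copies of a symmetric real random variable with finite moments of all orders. Then there is $M$ such that $\mathbb E\|\sum_j\zeta_jh_j\|\le M\,\mathbb E\|\sum_j\beta_jh_j\|$ for all finite families $(h_j)$.

**Theorem 5.2** *For $2\le q<+\infty$, the following assertions are equivalent:*

(i) *$X$ has cotype $q$.*

(ii) *The conclusion of Theorem 4.2 holds with some $c>0$.*

(iii) *For every convex Lipschitz kernel $\rho$, there are a Radon probability measure $\nu$, a point $v$ with $\rho_\nu(v)<+\infty$, and $a>0$, such that $\rho_\nu(v+h)\ge\rho_\nu(v)+a\|h\|^q$ for all sufficiently small $h$.*

**Proof** Theorem 4.2 gives (i ⇒ ii), and the choice $f=0$ gives (ii ⇒ iii). Suppose that (i) fails. We construct a kernel that violates (iii).

Let $N(t)$ be the continuous-time simple symmetric random walk on $\mathbb Z$, started at $0$, with jump rate $1$. Let $\zeta_j$ be independent copies of $N(1)$. The ratio

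$$\mathbb E\Big\|\sum_j\zeta_jh_j\Big\|\Big/\Big(\sum_j\|h_j\|^q\Big)^{1/q}$$

can be made arbitrarily small. If $X$ has finite cotype, this follows from (MP2) and the failure of (1.2) for the exponent $q$. Otherwise use the vectors in (MP1). For these the denominator is at least $m^{1/q}$, while the numerator is at most

$$2\,\mathbb E\max_{j\le m}|\zeta_j|\le2\big(m\,\mathbb E|\zeta_1|^{2q}\big)^{1/(2q)}.$$

Take independent copies $N_{k,j}$ of $N$. For each $k\ge1$, choose a finite family $(h_{k,j})_j$ such that the process $Z_k(t):=\sum_jN_{k,j}(t)h_{k,j}$ satisfies

$$\sum_j\|h_{k,j}\|^q=1,\qquad\mathbb E\|Z_k(1)\|\le2^{-k}. \tag{5.3}$$

The conditional Jensen inequality gives $\mathbb E\|Z_k(t)\|\le2^{-k}$ for $t\le1$. It also gives $\|h_{k,j}\|\,\mathbb E|N(1)|\le2^{-k}$, so $\max_j\|h_{k,j}\|\to0$.

Let $U_k$ be uniform on $[0,1]$, independent of each other and of the walks. Put

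$$Z:=\sum_{k\ge1}Z_k(U_k),\qquad\rho(x):=\mathbb E\|x+Z\|-\mathbb E\|Z\|.$$

The series converges in mean, $Z$ is symmetric, and $\mathbb E\|Z\|\le1$. Thus $\rho$ is convex, even and $1$-Lipschitz, with $\rho(0)=0$ and $\rho(x)\ge\max\{0,\|x\|-1\}$. In particular it is a kernel.

The generator of the process $Z_k$ is

$$\mathcal L_kg(x)=\frac12\sum_j\big[g(x+h_{k,j})+g(x-h_{k,j})-2g(x)\big].$$

For $g=\|\cdot\|$ and any $y\in X$, Kolmogorov's equation gives

$$\mathbb E(\mathcal L_kg)\big(y+Z_k(U_k)\big)=\int_0^1\frac d{dt}\,\mathbb Eg\big(y+Z_k(t)\big)\,dt=\mathbb E\|y+Z_k(1)\|-\|y\|\le2^{-k}.$$

Substitute the independent vector $y=x+\sum_{i\ne k}Z_i(U_i)$ and take expectations. This yields $\mathcal L_k\rho(x)\le2^{-k}$ for all $x\in X$.

Suppose that $\nu$, $v$ and $a$ are as in (iii). Since $\rho$ is Lipschitz, $\rho_\nu$ is finite everywhere, and integration gives $\mathcal L_k\rho_\nu(v)\le2^{-k}$. For large $k$, however, the growth condition applies to all the vectors $\pm h_{k,j}$. By (5.3),

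$$\mathcal L_k\rho_\nu(v)\ge a\sum_j\|h_{k,j}\|^q=a,$$

which is a contradiction. ∎
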